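# Exponential Lower Bounds for the Pseudocodeword Analysis of 8-State 3-Dimensional Turbo Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this work, we establish limits on the pseudocodeword analysis of 3-dimensional turbo codes (3D-TCs) due to Rosnes, Helmling, and Graell i Amat. We treat the scheme of their numerical study (8-state LTE constituent codes, permeability rate $1/4$, regular puncturing), with unterminated encoders, input length $K$, and arbitrary interleavers. We show that pseudocodewords of the 8-state code can execute programs on two integer registers. It follows that 1) the decoding polytope has a point whose entries are multiples of $1/8$ and whose smallest graph cover has degree $2^{\Theta(K)}$, 2) recognizing degree-$m$ pseudocodewords is NP-complete when numbers are written in binary, and 3) every finite inequality description of the fundamental cone without auxiliary variables has an inequality with two nonzero coefficients of ratio $2^{\Omega(K)}$. For the constituent code, we prove that their pseudocodeword trellis, with $\binom{m+7}{7}$ states, is as small as possible away from its two ends. However, it lists some pseudocodewords more than once. For $K\ge m^2/25$, any trellis that lists each of them once needs $2^{\Omega(m)}$ states.

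**Index Terms**—3-dimensional turbo codes, fundamental cone, graph cover, linear programming (LP) decoding, NP-completeness, pseudocodewords, trellis complexity.

## I. Introduction

A 3D-TC [1] improves the error floor of a conventional turbo code by passing a fraction of its parity bits through a third encoder, the *patch*. Like other turbo-like codes, it can be decoded by a linear program that couples network flows in the constituent trellises [2]. The failures of this decoder are governed by pseudocodewords.

For the Tanner graph of a binary parity-check matrix, pseudocodewords are well understood. The rational points of the decoding polytope are the normalized codewords of finite graph covers, and the fundamental cone is defined by inequalities with coefficients $0$ and $\pm1$ [3]. Koetter, Li, Vontobel, and Walker [4] proved that an integer vector is an unnormalized pseudocodeword of some cover if and only if it lies in this cone and reduces modulo 2 to a codeword.

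Rosnes, Helmling, and Graell i Amat [5] developed the corresponding theory for 3D-TCs. They proved that every rational point of the polytope comes from a finite cover, without bounding the degree. They described the fundamental cone as a projection, noting that inequalities for the polytope itself were not available. They also introduced a *pseudocodeword trellis* for enumerating the degree-$m$ pseudocodewords of a constituent code, and found the computation infeasible beyond $m=2$.

In this work, we ask how far these results can be improved for the 8-state scheme of [5]. For the unterminated 3D-TC with permeability rate $1/4$ and regular puncturing, we obtain three results that do not depend on the choice of interleavers.

- A point with denominator 8 can require cover degree $2^{K/24}$, while degree at most $d\,2^{23K}$ suffices for denominator $d$ (Proposition 1).
- Recognizing pseudocodewords given in binary is NP-complete (Proposition 2). Hence there is no efficient criterion like that of [4] unless P = NP.
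- Eliminating the flow variables from the cone forces exponentially large coefficient ratios (Proposition 3).

For the 8-state constituent code, we show that the pseudocodeword trellis has exactly the minimum number of states away from its ends (Proposition 4). This number is polynomial in $m$, but the trellis overcounts. For sufficiently long blocks, removing the overcount takes exponentially many states (Proposition 5).

Several earlier results are related. Deciding whether an integer vector is a sum of codewords is NP-hard for the cut codes of complete graphs [6]. De Loera and Onn [7] encoded arbitrary integer programs in the margins of three-way tables, and Průša and Werner [8] encoded linear programs in local marginal polytopes. Our simulation is in the same spirit. Those constructions use structures of growing width, whereas here the trellis is fixed and only the vector is chosen. Enumeration of trellis pseudocodewords was also studied by Conti and Boston [9]. We know of no earlier bounds of the present kind for a fixed convolutional code. We borrow the encoding of satisfiability by incongruences from Stockmeyer and Meyer [10], and the fooling-set and rank methods from automata theory [11], [12].

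Section II fixes the notation, and Section III presents the simulation. Graph covers, the fundamental cone, and pseudocodeword trellises are treated in Sections IV, V, and VI, respectively. Section VII concludes the paper. The two simulation lemmas are proved in the appendices.

## II. Coding Scheme

The constituent codes $C_{\rm a}$ and $C_{\rm b}$ have generator $(1+D+D^3)/(1+D^2+D^3)$. Their input and parity bits are
$$u_t=w_t+w_{t-2}+w_{t-3},\qquad p_t=w_t+w_{t-1}+w_{t-3},\qquad 0\le t<K. \tag{1}$$
Individual bits are added modulo 2. The state at time $t$ is $(s_1,s_2,s_3)=(w_{t-1},w_{t-2},w_{t-3})$, so that $u_t+p_t=s_1+s_2$.

The input of $C_{\rm b}$ is that of $C_{\rm a}$ permuted by an interleaver $\Pi$. We take $K$ divisible by 4 and use the puncturing pattern $[11000000]$ of [5]. Thus, the parity bits of both encoders with $t\equiv0\pmod 4$ are permuted by $\Pi_{\rm c}$ and encoded by the patch $C_{\rm c}$, with generator $1/(1+D^2)$. The information bits, the other parity bits, and the output of the patch are *transmitted*, giving $N=3K$. All encoders start in the zero state, and their final states are free.

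A *degree-$m$ pseudocodeword of $C_{\rm a}$* is an integer sum of $m$ codewords. For the 3D-TC, take $m$ paths in each of the three trellises, such that every bit shared by two trellises has the same number of ones in both. The numbers of ones in the transmitted positions form a *degree-$m$ pseudocodeword of the 3D-TC*.

These are exactly the unnormalized pseudocodewords of the degree-$m$ covers in [5], since equal counts are what is needed to choose the permutations of a cover. Dividing by $m$ gives a point of the decoding polytope $\dot{\mathcal Q}$, which is defined in the same way with unit flows in place of $m$ paths. The *fundamental cone* is the conic hull of $\dot{\mathcal Q}$.

**Lemma 1.** *Let $\mathbf z_{\rm a}\in\{0,\dots,m\}^{2K}$ be indexed by the bits of $C_{\rm a}$. For any interleavers, there is a vector $\mathbf z\in\{0,\dots,m\}^N$, computable in time polynomial in $K$ and $\log m$, with the following properties.*

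1. *It agrees with $\mathbf z_{\rm a}$ on the transmitted bits of $C_{\rm a}$. Its other entries do not depend on the transmitted parity entries of $\mathbf z_{\rm a}$.*
2. *If $\kappa$ is a positive integer and $\kappa\mathbf z_{\rm a}$ is a degree-$\kappa m$ pseudocodeword of $C_{\rm a}$, then $\kappa\mathbf z$ is a degree-$\kappa m$ pseudocodeword of the 3D-TC.*

*Proof:* Send $m$ paths through the trellis of $C_{\rm b}$. In each section, give input 1 to as many paths as $\mathbf z_{\rm a}$ and $\Pi$ prescribe. This fixes all input counts of the patch, which we treat in the same way. Only the number of paths on each edge has to be stored. The transmitted counts define $\mathbf z$. For the second property, use $\kappa$ copies of these paths. ∎

## III. Computing With Pseudocodewords

In this section, we translate a small programming language into vectors indexed by the bits of $C_{\rm a}$.

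### A. Programs

A *configuration* is a triple $(X,Y,Z)$ of real numbers, initially $(0,0,0)$. The registers $X$ and $Y$ hold data, and $Z$ is used for bookkeeping. There are two instructions.

- $\mathrm{Add}(\sigma,j,c,c')$, with $\sigma=\pm1$ and $j\ge0$, is allowed only if $|X-c|\le j$ and $|X-c'|\le j$. It produces
$$\bigl(X,\;Y+\sigma(2X-c-c'),\;Z+2\sigma j\bigr).$$
- $\mathrm{Guess}$ replaces $Y$ by an arbitrary number.

A star on an instruction means that $X$ and $Y$ are exchanged afterwards. The value of $Z$ depends only on the instructions executed.

A *program* is a list of instructions for which $Z=0$ at every Guess and at the end. A *run* is an execution in which every instruction is allowed. It is *integral* if all its configurations are integer triples. It is *$M$-bounded* if they all satisfy $|X|+|Y|+|Z|<M$.

### B. Blocks of Four Trellis Sections

We describe a state by the bits
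$$\alpha=s_1+s_2,\qquad \beta=s_1+s_3,\qquad \gamma=s_2+s_3,\qquad \mu=s_3 .$$
Here $\alpha+\beta+\gamma=0$, and $(\alpha,\gamma,\mu)$ determines the state.

A *block* consists of the sections $t,\dots,t+3$, where $t\equiv2\pmod4$. Its only untransmitted bit is $p_{t+2}$. On a path with $p_{t+1}=u_{t+2}=0$, equation (1) gives
$$w_t=u_t+s_2+s_3,\quad w_{t+1}=u_t+s_3,\quad w_{t+2}=u_t+s_1+s_2+s_3,\quad w_{t+3}=u_{t+3}+s_2 .$$
Therefore, the remaining bits of the block are
$$p_t=u_t+\alpha,\quad p_{t+3}=u_{t+3}+\alpha,\quad u_{t+1}=u_t+\alpha+\mu,\quad p_{t+2}=\gamma+\mu. \tag{2}$$
With $\delta=u_t+u_{t+3}$, the block changes the state according to
$$(\alpha,\beta,\gamma)\mapsto(\beta+\delta,\;\gamma+\delta,\;\alpha),\qquad \mu\mapsto\mu+u_t. \tag{3}$$

The numbers of paths with $\alpha=1$, $\beta=1$, and $\gamma=1$ will represent the configuration. The bit $\mu$ will be evenly distributed, so that $u_{t+1}$ and $p_{t+2}$ reveal nothing about it.

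### C. The Word of a Program

Fix $M>0$. An entry has *level* $\ell$ if it equals $4(M-\ell)$. In particular, entries of level $M$ are zero. In every block, $p_{t+1}$ and $u_{t+2}$ get level $M$, while $u_{t+1}$ and $p_{t+2}$ get level 0. The other levels are given in Table I.

**Table I. Levels in the four types of blocks**

| Block | $u_t$ | $p_t$ | $u_{t+3}$ | $p_{t+3}$ |
|---|---|---|---|---|
| $\mathrm{Add}(\sigma,j,c,c')$ | $c$ | $M-j$ | $M-j$ | $c'$ |
| $\mathrm{Guess}$ | $0$ | $0$ | $0$ | $0$ |
| $\mathrm{Read}(z)$ | $z$ | $M$ | $M$ | $z$ |
| $\mathrm{Read}^*(z)$ | $M$ | $z$ | $M$ | $z$ |

An instruction is represented by its own block followed by $\mathrm{Read}(z)$, where $z$ is the value of $Z$ after the instruction. For a starred instruction, the second block is $\mathrm{Read}^*(z)$.

The *word* $W_M(R)$ of a program $R$ consists of the following parts, in order.

1. Three sections of zeros, three sections with all entries of level 0, and three blocks $\mathrm{Read}^*(0)$.
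2. The instructions of $R$, followed by two further instructions $\mathrm{Guess}^*$.
3. Three sections containing $M$ times the sum of the labels of the eight length-3 paths that end in the zero state.
4. Zeros up to length $K$.

A program with $n$ instructions fits whenever $K\ge8n+37$. Multiplying $M$ and all parameters $j,c,c'$ by a positive number multiplies the word by that number.

**Lemma 2.** *Suppose that a nonnegative real combination of codewords of $C_{\rm a}$ agrees with $W_M(R)$ in all transmitted positions. Then $R$ has a run. If the coefficients of the combination are integers, then every Guess in this run changes $Y$ by an integer.*

*Proof:* See Appendix A. ∎

The lemma makes no assumption on the number of codewords. If the coefficients and the parameters of $R$ are all integers, then the run is integral.

**Lemma 3.** *Suppose that $M$ and the parameters of $R$ are integers, and that $R$ has an integral $M$-bounded run. Then $W_M(R)$ is a sum of $8M$ codewords of $C_{\rm a}$, all ending in the zero state.*

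*Proof:* See Appendix B. ∎

### D. Two Subroutines

The first subroutine produces exponential growth. For $\tau>0$, let $\mathrm{Step}_\tau(b)$ be
$$\mathrm{Add}(+1,\tau,0,0),\qquad \mathrm{Add}(-1,2\tau,0,0),\qquad \mathrm{Add}^*(+1,\tau,0,b).$$
It is allowed when $|X|\le\tau$ and $|X-b|\le\tau$. Starting from $(X,Y,0)$, it visits
$$(X,\,Y+2X,\,2\tau),\qquad (X,\,Y,\,-2\tau),\qquad (Y+2X-b,\,X,\,0). \tag{4}$$
Let $P_0=0$, $P_1=1$, and $P_{i+1}=2P_i+P_{i-1}$ be the Pell numbers, so that $P_{i+1}\ge2^i$. Then $i$ copies of $\mathrm{Step}_\tau(0)$ take $(x,0,0)$ to $(P_{i+1}x,P_ix,0)$.

The second subroutine removes a residue class. For integers $k,J\ge1$ and $0\le a<2k$, it is called $\mathrm{Sieve}(k,a,J)$ and consists of the $2k+3$ instructions in Table II. Its *relaxed* version has $k$ in place of both occurrences of $k-1$.

**Table II. The subroutine $\mathrm{Sieve}(k,a,J)$, started from $(x,Y,0)$**

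| Instructions | Resulting configuration |
|---|---|
| $\mathrm{Guess}^*$ | $(y,\;x,\;0)$ |
| $k$ times $\mathrm{Add}(-1,J,0,0)$, the last one starred | $(x-2ky,\;y,\;-2kJ)$ |
| $\mathrm{Add}(+1,k-1,a+k,a+k)$, $\mathrm{Add}^*(-1,k-1,a+k,a+k)$ | $(y,\;x-2ky,\;-2kJ)$ |
| $k$ times $\mathrm{Add}(+1,J,0,0)$, the last one starred | $(x,\;y,\;0)$ |

**Lemma 4.** *An integral execution of $\mathrm{Sieve}(k,a,J)$ requires $x\not\equiv a\pmod{2k}$. Conversely, for every such integer $x$ with $0\le x<2kJ$, there is an execution that produces only integer configurations with $|X|+|Y|+|Z|<10kJ$. The relaxed version has such an execution for every integer $0\le x<2kJ$.*

*Proof:* The requirements are $|y|\le J$ and $|x-2ky-a-k|\le k-1$. For integers, the latter says that $a<x-2ky<a+2k$, which proves the first claim.

For the other claims, take $y=\lfloor(x-a)/(2k)\rfloor\in[-1,J-1]$. The values $x-2iy$, $0\le i\le k$, lie between $x$ and $x-2ky$, and hence in $[0,4kJ)$. The other register has absolute value at most $J+2k\le3kJ$, and $|Z|\le2kJ$. ∎

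## IV. Finite Graph Covers

By [5, Prop. 2], every rational point of $\dot{\mathcal Q}$ is realized in some finite cover. We now determine the worst-case degree, up to the constant in the exponent.

**Proposition 1.** *For $K\ge96$ and every pair of interleavers, the following statements hold.*

1. *There is a nonzero $\mathbf z\in\{0,\dots,8\}^N$ with $\mathbf z/8\in\dot{\mathcal Q}$ such that no positive multiple of $\mathbf z$ is a pseudocodeword of degree less than $2^{K/24}$.*
2. *If $\mathbf y\in\dot{\mathcal Q}$ and $d\mathbf y$ is integral for a positive integer $d$, then $m\mathbf y$ is a degree-$m$ pseudocodeword for some $1\le m\le d\,2^{23K}$.*

*Proof:* 1) Put $r=\lfloor(K-69)/24\rfloor\ge1$ and $P=P_{r+1}$. Then $P\ge2^r>2^{K/24-4}$. Let $R_\tau$ be the program
$$\mathrm{Guess}^*,\quad r-1\text{ times }\mathrm{Step}_\tau(0),\quad \mathrm{Step}_\tau(\tau),\quad \mathrm{Add}(+1,0,0,0).$$
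If $x$ is the guessed number, then the last instruction requires
$$Px=\tau. \tag{5}$$
With $M=4\tau$, all entries of the word are multiples of $4\tau$ between 0 and $32\tau$. Thus $W_{4\tau}(R_\tau)=4\tau\mathbf z_{\rm a}$, where $\mathbf z_{\rm a}\in\{0,\dots,8\}^{2K}$ does not depend on $\tau$. Let $\mathbf z$ be given by Lemma 1 with $m=8$.

For $\tau=P$, the guess $x=1$ gives an integral run. By (4), the run has $|X|+|Y|\le P_r+P_{r+1}<2\tau$ and $|Z|\le2\tau$, so it is $4\tau$-bounded. By Lemmas 3 and 1, $4P\mathbf z$ is a pseudocodeword of degree $32P$. Hence $\mathbf z/8\in\dot{\mathcal Q}$.

Now let $4\tau\mathbf z$ be a degree-$m$ pseudocodeword, for any real $\tau>0$. By Lemma 2, equation (5) holds with an integer $x$, so $\tau\ge P$. The entry at $u_3$ is $16\tau$. Therefore $m\ge16P>2^{K/24}$.

2) Consider the nonnegative flows of value $d$ in the three trellises that produce $d\mathbf y$ and agree on the inputs of the patch. They form a nonempty polytope. It is defined by at most $18K$ flow equations and $9K/2$ equations for bits, all with integer right-hand sides.

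Each edge variable occurs in at most four equations, with coefficients $\pm1$. By Hadamard's inequality, every square submatrix has determinant at most $2^{23K}$ in absolute value. By Cramer's rule, a vertex of this polytope becomes integral after multiplication by a positive integer $\Delta\le2^{23K}$. The resulting flows decompose into $m=d\Delta$ paths each. ∎

For a Tanner graph, the criterion of [4] would make $2\mathbf z$ a pseudocodeword. Here, the smallest multiple that works is $4P\mathbf z$. The next result shows that no other efficient criterion should be expected.

**Proposition 2.** *It is NP-complete to decide whether an integer vector is a degree-$m$ pseudocodeword, when $m$ and the entries are given in binary. This holds for $C_{\rm a}$. It also holds for the 3D-TCs defined by any family of interleaver pairs, one for each $K$, that is computable in time polynomial in $K$.*

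*Proof:* Integer flows are certificates, so both problems are in NP.

Given a 3-SAT formula with $v$ variables, let $q_1,\dots,q_v$ be the first $v$ primes, and let $J$ be their product. Following [10], we let an integer $x$ encode an assignment: variable $i$ is true if and only if $q_i$ divides $x$. By the Chinese remainder theorem, every assignment is encoded by some $0\le x<J$.

The program $R$ starts with $\mathrm{Guess}^*$. For each clause, let $k$ be the product of the primes of its variables. Append $\mathrm{Sieve}(k,a,J)$ for every residue $a$ modulo $2k$ that falsifies the clause. Since $k\le q_v^3$, the program has polynomial length.

Take the least $K$ for which $R$ fits, and put $M=10q_v^3J$ and $m=8M$. These numbers have polynomially many digits. The instance is $W_M(R)$ for $C_{\rm a}$, and its extension by Lemma 1 for the 3D-TC.

If the formula is satisfiable, Lemma 4 gives an integral $M$-bounded run. The instance is then a degree-$m$ pseudocodeword by Lemmas 3 and 1. Conversely, if the instance is a pseudocodeword of any degree, Lemma 2 gives an integral run. By Lemma 4, its first guess encodes a satisfying assignment. ∎

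## V. The Fundamental Cone

The description of the cone in [5, Lem. 2] uses flow variables and coefficients $0$ and $\pm1$. Without auxiliary variables, small coefficients are impossible.

**Proposition 3.** *Let $K\ge96$, and let the interleavers be arbitrary. Every finite system of linear inequalities in $\mathbb R^N$ that defines the fundamental cone contains an inequality with two nonzero coefficients whose ratio exceeds $2^{K/24-4}$ in absolute value.*

*Proof:* Let $r$ and $P$ be as in the proof of Proposition 1. For real $a$ and $b$, let $R(a,b)$ be the program
$$\mathrm{Step}_1(-a),\quad r-1\text{ times }\mathrm{Step}_1(0),\quad \mathrm{Step}_1(b),\quad \mathrm{Add}(+1,0,0,0).$$
It has $3r+4$ instructions and therefore fits. By (4), a run requires $b=Pa$.

Only two entries of $W_4(R(a,b))$ depend on $(a,b)$. They equal $16+4a$ and $16-4b$, and both belong to transmitted parity bits. Extend $W_4(R(0,0))$ by Lemma 1 with $m=32$, and let $\mathbf y(a,b)$ be obtained by varying these two entries. By Lemma 2, $\mathbf y(a,b)$ can lie in the cone only if $b=Pa$.

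For $(a,b)=(0,0)$ and $(a,b)=(1/P,1)$, multiply all parameters $j,c,c'$ by $P$. In both cases, the resulting program has integer parameters and an integral $4P$-bounded run. By Lemmas 3 and 1, both points $\mathbf y(a,b)$ lie in the cone, and so does the segment between them.

Arbitrarily small changes of $b$ move the midpoint of this segment out of the cone. Since the system is finite, some inequality is tight at the midpoint and depends on $b$. It is valid on the segment, so it is tight on the whole segment. Its restriction to the $(a,b)$-plane is therefore a nonzero multiple of $b-Pa$. Its coefficients at the two entries have ratio $P$ in absolute value. ∎

## VI. Pseudocodeword Trellises

In this section, a *trellis for degree $m$* is a layered graph with $K$ sections and edge labels in $\{0,\dots,m\}^2$, whose full paths are labeled by exactly the degree-$m$ pseudocodewords of $C_{\rm a}$. No linearity or determinism is assumed. The results also hold if $C_{\rm a}$ is required to end in the zero state, because all codewords that we construct do so.

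The vertices of the pseudocodeword trellis $T_m^{\rm PC}$ of [5] are the multisets of $m$ encoder states. Two multisets are joined by one edge with a given label if some $m$ encoder transitions between them have that label sum. Away from the ends, there are $\binom{m+7}{7}$ vertices at each depth.

### A. Minimality of $T_m^{\rm PC}$

**Proposition 4.** *Every trellis for degree $m$ has at least $\binom{m+7}{7}$ vertices at each depth $10\le t\le K-10$. If equality holds at two consecutive such depths, then the section between them has at least as many edges as that of $T_m^{\rm PC}$.*

*Proof:* For each state $s$, choose a codeword that is in state $s$ at time $t$, has input zero in sections $t-7,\dots,t+6$, and ends in the zero state. This is possible because three sections connect any two states. For a multiset $S$ of $m$ states, write the sum of the corresponding codewords as $L_SF_S$, split at time $t$.

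Suppose that $L_SF_{S'}$ is a sum of $m$ codewords whose states at time $t$ form the multiset $S''$. These codewords all have input zero in the fourteen sections. The feedback polynomial is primitive. Hence the seven parity bits before time $t$ are the seven nonzero linear forms in the state at time $t$, and so are the next seven parity bits.

The size of a multiset of states and its seven counts determine it, by inversion of the Hadamard transform. Thus $S=S''=S'$.

For each $S$, choose a path labeled $L_SF_S$, and let $v_S$ be its vertex at depth $t$. If $v_S=v_{S'}$, then $L_SF_{S'}$ labels a path, so $S=S'$. This proves the first claim.

In the case of equality, every vertex at depth $t$ is some $v_S$. A full path that starts with the labels $L_S$ must then pass through $v_S$. Likewise, the final labels identify the vertex at depth $t+1$. For an edge of $T_m^{\rm PC}$ from $S$ to $S'$, concatenate $L_S$, its label, and the final labels for $S'$ at time $t+1$. This is a pseudocodeword, so the given trellis has an edge with that label between the corresponding vertices. ∎

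For $m=2$, the 36 states found in [5] are thus optimal.

### B. Counting Each Pseudocodeword Once

The recursion of [5, Sec. V-B] counts paths of $T_m^{\rm PC}$. Different paths can carry the same pseudocodeword.

**Example 1.** Let $\mathbf c$ and $\mathbf d$ be the codewords with $w$-sequences $0001000$ and $1110111$, followed by zeros. The input and parity supports of $\mathbf c$ are $\{3,5,6\}$ and $\{3,4,6\}$. Those of $\mathbf d$ are $\{0,1,4,9\}$ and $\{0,5,8,9\}$. Hence $\mathbf c+\mathbf d=\mathbf 0+(\mathbf c\oplus\mathbf d)$ over the integers. At time 4, the two decompositions pass through the distinct vertices $\{100,011\}$ and $\{000,111\}$ of $T_2^{\rm PC}$.

The recursion therefore gives an upper bound on the enumerator, which is sufficient for the union bound in [5]. This overcount differs from the counting of scalar multiples discussed there. No trellis of size polynomial in $m$ avoids it for all block lengths.

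**Proposition 5.** *Let $n\ge2$ be even, $m\ge40n$, and $K\ge16(n+2)^2$. If every pseudocodeword labels at most $\rho$ paths of a trellis for degree $m$, then the trellis has at least $2^{n/\rho}-1$ vertices at some depth.*

*In particular, for $m\ge80$ and $K\ge m^2/25$, a trellis that lists each pseudocodeword once has at least $2^{m/40-2}-1$ vertices at some depth.*

*Proof:* For $A\subseteq\{0,\dots,n-1\}$, let $R_A$ consist of the subroutines $\mathrm{Sieve}(n/2,a,1)$ for $a=0,\dots,n-1$, using the relaxed version when $a\in A$. Let $W(A,B)$ be the word of the program $\mathrm{Guess}^*,R_A,R_B$ with $M=5n$. It needs $16n(n+3)+45\le K$ sections. Its part before time $t=26+8n(n+3)$ depends only on $A$, and the rest depends only on $B$.

If $W(A,B)$ is a pseudocodeword, Lemmas 2 and 4 give an integer whose residue modulo $n$ lies in $A\cap B$. Conversely, an element of $A\cap B$ gives an integral $M$-bounded run. By Lemma 3, $W(A,B)$ is then a sum of $40n$ codewords, to which we add $m-40n$ zero codewords. Thus $W(A,B)$ is a degree-$m$ pseudocodeword if and only if $A\cap B\neq\emptyset$.

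Let $H(A,B)$ be the number of paths labeled $W(A,B)$, and let $V$ be the number of vertices at depth $t$. Splitting the paths at that depth shows that the matrix $H$ has rank at most $V$. Moreover,
$$\prod_{i=1}^{\rho}\Bigl(1-\frac{H(A,B)}{i}\Bigr)=\begin{cases}1,&A\cap B=\emptyset,\\0,&\text{otherwise.}\end{cases}$$
Rank is submultiplicative under entrywise products, so the matrix on the left has rank at most $(V+1)^\rho$. The matrix on the right is the $n$th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and has rank $2^n$.

For the last statement, take $\rho=1$ and $n=2\lfloor m/80\rfloor$. ∎

The subset construction applied to $T_m^{\rm PC}$ gives a trellis that lists each pseudocodeword once and has $2^{O(m^7)}$ vertices per depth. The right power of $m$ in the exponent remains open.

## VII. Conclusion

We have shown that sums of codewords of the 8-state LTE code can carry out integer computations. For the unterminated 3D-TC of Section II, this forces exponential cover degrees, exponential coefficient ratios in the fundamental cone, and an NP-complete recognition problem, whatever the interleavers. For the constituent code, the pseudocodeword trellis of [5] is minimal away from its ends, while exact counting on a sufficiently long trellis needs exponentially many states in $m$.

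The vectors we construct are not claimed to be vertices of the polytope or to have small pseudoweight. Also, Proposition 5 concerns trellises and does not exclude other ways of computing the aggregated enumerator. It would be interesting to know whether the same phenomena already occur for 4-state constituent codes.

## Appendix A: Proof of Lemma 2

Regard the coefficients as weights on trellis paths, and discard the paths of weight zero. For a bit $\zeta$ defined on paths, let $\|\zeta\|$ be the total weight of the paths with $\zeta=1$, and put
$$[\zeta]=M-\|\zeta\|/4.$$
For a transmitted bit, $[\zeta]$ is its prescribed level. A transmitted bit of level $M$ vanishes on every path. In particular, (2) and (3) hold in every block.

Both $\mathrm{Read}(z)$ and $\mathrm{Read}^*(z)$ force $[\alpha]=z$. In the former, $\delta=\alpha$, and $(\alpha,\beta,\gamma)$ becomes $(\gamma,\beta,\alpha)$. In the latter, $\delta=0$, and it becomes $(\beta,\gamma,\alpha)$. After the three initial blocks, the triple
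$$(X,Y,Z)=([\alpha],[\beta],[\gamma])$$
is therefore $(0,0,0)$. We show that its values between instructions form a run.

Consider an instruction that starts at time $t$, and put $\xi=p_t$ and $\eta=u_{t+3}$. Then $u_t=\alpha+\xi$ and $p_{t+3}=\alpha+\eta$. By (3), its first block produces
$$(\gamma+\xi+\eta,\;\beta+\xi+\eta,\;\alpha).$$
Its second block forces $Z'=[\gamma+\xi+\eta]$ to have the prescribed value and produces
$$(\alpha,\;\beta+\xi+\eta,\;\gamma+\xi+\eta), \tag{6}$$
with the first two components exchanged if the instruction is starred. It remains to examine $Y'=[\beta+\xi+\eta]$.

*Add.* Here $\|\xi\|=\|\eta\|=4j$, so adding $\xi$ or $\eta$ to a bit changes its level by at most $j$. Since $[\alpha+\xi]=c$ and $[\alpha+\eta]=c'$, the instruction is allowed. Since $Z'=Z+2\sigma j$, each of the two successive additions to $\gamma$ changes the level by exactly $\sigma j$.

If $\sigma=+1$, every path with $\xi=1$ must therefore have $\gamma=1$, and hence $\beta=\alpha+1$. If $\sigma=-1$, every such path has $\gamma=0$, and hence $\beta=\alpha$. In both cases,
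$$[\beta+\xi]-[\beta]=-\sigma\bigl([\alpha+\xi]-[\alpha]\bigr)=\sigma(X-c).$$
The same argument applies to $\eta$, with $\beta+\xi$ and $\gamma+\xi$ in place of $\beta$ and $\gamma$. Thus $Y'=Y+\sigma(2X-c-c')$.

*Guess.* Only the claim about integer weights needs proof. Among the seven nonempty sums of three given bits, either none or four are equal to 1. For integer weights, their seven levels therefore add up to an element of $7M+\mathbb Z$.

Apply this to $(\alpha,\gamma,\xi)$ and to $(\alpha,\gamma+\xi,\eta)$. The bits $\xi$, $\alpha+\xi$, $\eta$, and $\alpha+\eta$ have level 0, and $Z=Z'=0$. Hence both
$$X+Y+[\beta+\xi]+[\gamma+\xi]\qquad\text{and}\qquad X+[\beta+\xi]+[\gamma+\xi]+Y'$$
lie in $7M+\mathbb Z$. Their difference $Y'-Y$ is an integer. ∎

## Appendix B: Proof of Lemma 3

We construct $8M$ paths from left to right. We say that they *represent* $(X,Y,Z)$ at a given time if the number of paths in state $(\alpha,\gamma,\mu)$ is
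$$M+(-1)^\alpha X+(-1)^\gamma\bigl((-1)^\alpha Y+Z\bigr). \tag{7}$$
For the configurations of the run, these numbers are nonnegative integers. They give $([\alpha],[\beta],[\gamma])=(X,Y,Z)$.

In sections 3, 4, and 5, use each of the eight input patterns $M$ times. All six bits then have level 0, and the paths represent $(0,0,0)$.

In every block, we set $p_{t+1}=u_{t+2}=0$. For each $(\alpha,\gamma)$, we will assign $u_t=1$ to equally many paths with $\mu=0$ and with $\mu=1$. By (2), the bits $u_{t+1}$ and $p_{t+2}$ then have level 0. Furthermore, $\mu'=\mu+u_t$ is evenly distributed for each value of $(\alpha,\gamma,u_t)$.

The two Read blocks are deterministic and obey this rule. They permute the three represented values as in Appendix A, and they have the prescribed levels when $[\alpha]=z$. By (6), it thus suffices to choose $\xi$ and $\eta$ for each instruction so that the levels in Table I are met and $(\alpha,\gamma+\xi+\eta,\mu')$ is distributed as in (7) for $(X,Y',Z')$.

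*Add.* Put $g=1$ if $\sigma=+1$, and $g=0$ otherwise. In each state $(\alpha,g,\mu)$, assign $\xi=1$ to
$$n_\alpha=j+(-1)^\alpha(X-c)\ge0$$
paths, and assign $\xi=0$ to all other paths. Then $\|\xi\|=2(n_0+n_1)=4j$ and $[\alpha+\xi]=X-(n_0-n_1)/2=c$. The distribution of $(\alpha,\gamma+\xi,\mu')$ is (7) for $(X,\,Y+\sigma(X-c),\,Z+\sigma j)$.

Choose $\eta$ in the same way from this distribution, using $c'$. There are enough paths for both choices, because the classes from which we draw only shrink, and their final sizes are nonnegative by (7).

*Guess.* Here $Z=Z'=0$. Fix $\alpha$, and put
$$n=M+(-1)^\alpha X,\qquad a=(-1)^\alpha Y,\qquad a'=(-1)^\alpha Y'.$$
For each $\mu$, there are $n+a$ paths with $\gamma=0$ and $n-a$ paths with $\gamma=1$. Assign $\xi=1$ to $\lfloor(n+a)/2\rfloor$ of the former and $\lceil(n-a)/2\rceil$ of the latter, which makes $n$ paths in all. For each $\mu'$, there are then $n+e$ paths with $\gamma+\xi=0$ and $n-e$ paths with $\gamma+\xi=1$, where $e\in\{0,1\}$ is the parity of $n+a$.

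Choose $\eta$ so that the numbers of paths, with rows indexed by $\gamma+\xi$ and columns by $\gamma+\xi+\eta$, are
$$\begin{pmatrix}x&n+e-x\\ n+a'-x&x-e-a'\end{pmatrix}.$$
Take $x=\lfloor(n+e+a')/2\rfloor$ for $\mu'=0$ and $x=\lceil(n+e+a')/2\rceil$ for $\mu'=1$. Each entry is a rounding of one of the numbers $(n\pm e\pm a')/2$. These are nonnegative because $|X|+|Y'|<M$.

The row sums are $n\pm e$ and the column sums are $n\pm a'$, as required. The off-diagonal entries of the two matrices add up to $2n$. Thus each of $\xi$ and $\eta$ equals 1 on exactly half of the $4n$ paths with the given $\alpha$, and all four levels in Table I are 0.

After the last instruction of $R$, let both additional instructions $\mathrm{Guess}^*$ choose 0. The run remains $M$-bounded and ends in $(0,0,0)$, so there are $M$ paths in each state. Leading them to the zero state in three sections and keeping them there completes $W_M(R)$. ∎
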